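\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\R{{\cal R}}
\def\D{{\cal D}}
\def\C{{\cal C}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}

\title{Iteration bounds for EM and convex minorant algorithms in the incubation time model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider nonparametric maximum likelihood estimation of the incubation time distribution in the continuous model of Groeneboom (2021), with an exposure time density bounded away from zero and infinity on an interval $[0,M]$. From the uniform start, and for a least favorable incubation time density, the EM algorithm and the iterative convex minorant (ICM) algorithm with Armijo line search each need at least order $(n/\log n)^{1/2}$ iterations to reach the likelihood of the true distribution. Every interleaving of the two needs at least order $(n/\log n)^{1/4}$.

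These are cases of one lower bound for a family of steps, which treat exposures below a threshold by EM and the others by ICM. With $q$ thresholds, at least order $(n/\log n)^{1/(4q)}$ iterations are needed. For densities between $1/2$ and $2$ on the unit interval, and a tolerance of order $\sqrt{n\log n}$ in the log likelihood, safeguarded versions of the algorithms attain the bound up to logarithmic factors. With $O(\log n)$ thresholds they need only $O((\log n)^4)$ iterations.
\end{abstract}

\section{Introduction}

Backer et al.\ (2020) estimated the incubation time distribution of COVID-19 from 88 travelers, whose infection could only be placed somewhere in their stay in Wuhan. Groeneboom (2021) gave a nonparametric analysis in the following model. Person $i$ is exposed during $[0,E_i]$ and is infected at a time $V_i$, uniform on this interval given $E_i$. Symptoms appear at $S_i=V_i+W_i$, where the incubation time $W_i$ is independent of $(E_i,V_i)$ and has distribution function $G_0$.

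We choose the unit of time so that $W_i\in(0,1]$, and use the same letter for a measure and its distribution function. The observation $(E_i,S_i)$ places $W_i$ in
\[
I_i=(L_i,R_i]=(S_i-E_i,S_i]\cap(0,1].
\]
For $n$ independent observations, the nonparametric maximum likelihood estimator (MLE) $\hat G_n$ maximizes
\[
\ell(G)=\sum_{i=1}^n\log G(I_i).
\]
The smooth estimators in Groeneboom (2021) are computed from $\hat G_n$, and the maximization is repeated for thousands of bootstrap samples. There are three classical ways to carry it out.

\begin{enumerate}
\item The EM algorithm (Turnbull, 1976). For a fixed sample, its log likelihood after $k$ steps is within $O(1/k)$ of the maximum, by the inequalities of Csisz\'ar and Tusn\'ady (1984). Groeneboom (2021) reports between 1000 and 10,000 iterations for the Wuhan data.

\item The iterative convex minorant (ICM) algorithm (Groeneboom and Wellner, 1992), for which he reports 106 iterations. Jongbloed (1998) proved convergence of the version with line search.

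\item The hybrid of Wellner and Zhan (1997), who alternate the two steps and prove convergence.
\end{enumerate}

The comparisons of these methods that we know of are numerical; see also Zhang and Jamshidian (2004) and Anderson-Bergman (2017). Yu (2010) combines other steps on the principle that local and global moves complement each other. We know of no published lower bounds for the number of iterations in the incubation time model.

We determine how far the iteration counts can be reduced by combining the two algorithms, in the continuous model of Groeneboom (2021). A special feature of that model is that the exposure time is uniform on an interval starting at zero, so that the data contain intervals on all scales. EM is then slow on fine scales, ICM is slow on coarse scales, and both are slow on an intermediate scale.

In Section 2 we introduce steps which split the sample between the two algorithms at a threshold for the exposure time. Section 3 gives a lower bound for any set of such thresholds, and a matching upper bound for safeguarded algorithms. The lower bound is a worst case statement, in which either the true density or the start depends on $n$. The upper bound is for densities bounded away from zero and infinity, and for a tolerance of order $\sqrt{n\log n}$ in $\ell$. The proofs are in the Appendix.

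\section{Splitting the sample between the two algorithms}

The points $L_i,R_i$ cut $(0,1]$ into {\it cells}. The algorithms act on the masses $p_j$ which $G$ gives to the cells, and we spread these masses uniformly over the cells. Let $\C$ be the set of all such distributions. We write $j\in I_i$ if the $j$th cell is contained in $I_i$.

Let $G$ be the current iterate, with $\ell(G)>-\infty$. The {\it EM step} maximizes $\sum_j\pi_j\log p_j'$ over $\C$, where
\[
\pi_j=n^{-1}\sum_{i:\,j\in I_i}p_j/G(I_i).
\]
Its result is $p'_j=\pi_j$.

For a difference $v$ of two distribution functions, with cell masses $v_j$, let $\dot\ell(v)=\sum_iv(I_i)/G(I_i)$. For a {\it threshold} $r\in[0,1)$ define
\begin{equation}\label{norm}
\|v\|_r^2=\sum_{i:\,E_i\le r}\frac1{G(I_i)}\sum_{j\in I_i}\frac{v_j^2}{p_j}
+\sum_{i:\,E_i>r}\frac{v(L_i)^2+v(R_i)^2}{G(I_i)^2}\,,
\end{equation}
where $0/0=0$, and
\[
Q_r(v)=\dot\ell(v)-\tfrac12\|v\|_r^2 .
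\]
Let $\hat v$ maximize $Q_r$ subject to $G+v\in\C$. A {\it step with threshold $r$} replaces $G$ by $G+\lambda\hat v$, where $\lambda\in(0,1]$ is any number satisfying the Armijo condition
\begin{equation}\label{armijo}
\ell(G+\lambda\hat v)-\ell(G)\ge\varepsilon\lambda\dot\ell(\hat v).
\end{equation}
Here $\varepsilon\in(0,1/2]$ is fixed throughout.

For $r=0$, the weights in (\ref{norm}) are the diagonal elements of minus the Hessian of $\ell$ with respect to the values of $G$. So threshold $0$ gives the ICM step, and (\ref{armijo}) is part of Jongbloed's line search. By the {\it step with threshold $1$} we mean the EM step, and we define $\|v\|_1$ and $Q_1$ by putting all observations in the first sum of (\ref{norm}).

For $0<r<1$, the first sum in (\ref{norm}) is the expected complete data information of the short exposures, as in the EM gradient algorithm of Lange (1995). That less imputation gives faster algorithms is the principle of Meng and van Dyk (1997). In terms of the values of $v$, the quadratic form is tridiagonal. Finding $\hat v$ is therefore an isotonic regression problem with a quadratic penalty on the increments, of the type considered by Burdakov and Sysoev (2017). We shall count iterations, not arithmetic operations.

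For the upper bound we use {\it safeguarded} steps, which depend on a small number $w$, specified in Section 3. They differ in two respects.
\begin{itemize}
\item The set $\C$ only contains the distributions with density at least $1/4$ on $(0,1]$.
\item Observations with $|I_i|\le w/2$ are left out in computing the steps. We denote the log likelihood of the remaining observations by $\ell'$.
\end{itemize}
The outcome will still be judged by the full log likelihood $\ell$.

We call the increase of the log likelihood in a step its {\it gain}, and write $|v|(J)$ for the total variation of $v$ on $J$. The following lemma holds for every data set.

\begin{lemma}\label{lem:step}
(i) If a step changes $G$ by $v$, its gain is at least $\varepsilon\|v\|_r^2$ for $r<1$, and at least $\frac n2\{|v|(0,1]\}^2$ for $r=1$.

(ii) The choice $\lambda=1/4$ satisfies (\ref{armijo}). With this choice, and also for $r=1$, the gain is at least $\frac14Q_r(v)$ for every $v$ with $G+v\in\C$.

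Both parts hold for safeguarded steps, with $\ell'$ in place of $\ell$ and the number of remaining observations in place of $n$.
\end{lemma}

\section{The number of iterations in the continuous model}

We assume from now on that $E_i$ has a density $f_E$ on $[0,M]$, $M\ge1$, which is bounded away from zero and infinity. In the simulation model of Groeneboom (2021), $f_E$ is uniform, $M=3/2$ in our units, and $G_0$ is a truncated Weibull distribution.

Let $w=w_n$ be the smallest integer power of two with $nw^2\ge C_0\log n$. Here $C_0\ge1$ is a sufficiently large constant, depending only on the bounds assumed for the densities. Thus $w\asymp\sqrt{(\log n)/n}$ and $nw\asymp\sqrt{n\log n}$.

A {\it set of thresholds} is a finite nonempty set $\R\subset\{0\}\cup\{1,\frac12,\frac14,\dots\}$. An {\it $\R$-algorithm} is any sequence $G^{(0)},G^{(1)},\dots$ obtained by steps with thresholds in $\R$. The order of the steps and the step lengths may depend on the data in any way. With $\bar r=\max(r,w)$, define
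\begin{equation}\label{T}
T_n(\R)=\max_{w\le s\le1}\ \min_{r\in\R}\ \max\Bigl(\frac{\bar r}s,\frac s{\bar r}\Bigr).
\end{equation}

\begin{theorem}\label{th:lower}
Let $g$ be a bounded probability density on $[0,1]$ which is bounded away from zero on some interval, and let $\tau>0$. There is a $c>0$ such that, for every nonrandom sequence $\R_n$ of sets of thresholds, there are densities $g_n$ with $g/2\le g_n\le3g/2$ and the following property.

Take either of $g,g_n$ as the true density and the other as the starting density. Then, with probability tending to one, every $\R_n$-algorithm satisfies
\[
\ell(G^{(k)})\le\ell(G_0)-\tau\sqrt{n\log n}\qquad\text{for all }k\le c\,T_n(\R_n).
\]
If $g\equiv1$, the same holds for safeguarded algorithms.
\end{theorem}

The {\it greedy} safeguarded algorithm starts at the uniform distribution. In each iteration it tries one step for each threshold in $\R$, with $\lambda=1/4$ if $r<1$, and keeps the one with the largest gain.

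\begin{theorem}\label{th:upper}
There is a constant $C$ such that the following holds with probability tending to one, uniformly over true densities with $1/2\le g_0\le2$ on $[0,1]$. For every set $\R$ of $q$ thresholds, the greedy safeguarded algorithm satisfies
\[
\ell(G^{(k)})\ge\ell(\hat G_n)-C\sqrt{n\log n}\qquad\text{for all }k\ge Cq^2(\log n)^2\,T_n(\R).
\]
\end{theorem}

Theorem \ref{th:lower}, with $g\equiv1$ as the start and $\tau>C$, applies to the algorithm and the class of densities of Theorem \ref{th:upper}. So the worst case number of iterations is $T_n(\R)$, up to a factor $O(q^2(\log n)^2)$. At this tolerance, Lemma \ref{lem:lr} in the Appendix gives the iterate the same Hellinger rate bound as it gives $\hat G_n$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Steps & $\R$ & Order of $T_n(\R)$\\
\hline
EM & $\{1\}$ & $(n/\log n)^{1/2}$\\
ICM & $\{0\}$ & $(n/\log n)^{1/2}$\\
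EM and ICM in any order & $\{0,1\}$ & $(n/\log n)^{1/4}$\\
best $q$ thresholds & near $w^{(2l-1)/(2q)}$, $1\le l\le q$ & $(n/\log n)^{1/(4q)}$\\
all scales & $\{1,\frac12,\frac14,\dots,w\}$ & $1$\\
\hline
\end{tabular}
\caption{The quantity (\ref{T}) for some sets of thresholds.}\label{tab}
\end{table}

Table \ref{tab} lists the main cases. For the fourth row, note that the intervals $[\bar r/T_n,\bar rT_n]$, $r\in\R$, cover $[w,1]$. Hence $T_n\ge w^{-1/(2q)}$, and the thresholds in the table attain this up to a factor $2$. By Theorem \ref{th:lower}, a polylogarithmic number of iterations therefore requires at least order $\log n/\log\log n$ thresholds. By Theorem \ref{th:upper}, the last row needs $O((\log n)^4)$ iterations, each with $O(\log n)$ trial steps.

The heuristic reason for (\ref{T}) is as follows. Let $v$ be an oscillation of wavelength $s$, with $\int v^2dx=1$. The curvature of $\ell$ in this direction is of order $n/s$, whereas the two sums in (\ref{norm}) are of order $nr/s^2$ and $n/r$. So a step overstates the curvature by a factor $r/s+s/r$. Thresholds below $w$ act like $w$, because shorter intervals are too sparse to cover $(0,1]$.

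Stopping the ICM algorithm too early also affects the density estimate of Groeneboom (2021), for which the rate $n^{-2/7}$ is given there.

\begin{corollary}\label{cor}
Let the true density $g_0$ be bounded, and positive and twice continuously differentiable on some open interval, as for the truncated Weibull distribution. Let $K$ be a symmetric probability density on $[-1,1]$, $K_h=h^{-1}K(\cdot/h)$ and $h\asymp n^{-1/7}$. There are $c>0$ and starting densities converging uniformly to $g_0$ such that, with probability tending to one, the ICM iterates satisfy
\[
\int\Bigl|\int K_h(x-y)\,dG^{(k)}(y)-g_0(x)\Bigr|\,dx\ge c\Bigl(\frac{\log n}n\Bigr)^{1/4}
\quad\text{for all }k\le c\sqrt{n/\log n}.
\]
\end{corollary}

\section{Concluding remarks}

In the continuous model, no ordering of EM and ICM steps brings the worst case number of iterations below order $(n/\log n)^{1/4}$. Splitting the sample at $q$ exposure lengths lowers the exponent to $1/(4q)$ and no further. Under the conditions of Theorem \ref{th:upper}, splitting at all scales removes the polynomial growth.

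The lower bound holds for the algorithms without safeguard, and hence for any stopping rule which requires a likelihood at least that of $G_0$. We have not proved the upper bound without safeguard or for smaller tolerances, where EM and ICM may well differ. The results also do not concern data on a fixed grid of days. Finally, the lower bound does not cover extrapolation methods, or methods using the full Hessian such as those of Wang (2008) and Groeneboom (2023).

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:step}}

Let $r<1$. The function $t\mapsto Q_r(t\hat v)$ on $[0,1]$ is maximal at $t=1$, so $\dot\ell(\hat v)\ge\|\hat v\|_r^2$. By (\ref{armijo}) the gain is at least $\varepsilon\lambda\|\hat v\|_r^2\ge\varepsilon\|\lambda\hat v\|_r^2$, which is (i).

By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\Bigl\{\frac{|v|(I_i)}{G(I_i)}\Bigr\}^2\le\frac1{G(I_i)}\sum_{j\in I_i}\frac{v_j^2}{p_j}\,,
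\end{equation}
so $\sum_i\{v(I_i)/G(I_i)\}^2\le2\|v\|_r^2$. We have $\hat v(I_i)\ge-G(I_i)$, and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. So the gain for $\lambda=1/4$ is at least
\[
\tfrac14\dot\ell(\hat v)-\tfrac18\|\hat v\|_r^2=\tfrac14Q_r(\hat v)\ge\tfrac18\dot\ell(\hat v),
\]
which gives (ii).

Let $r=1$. By Jensen's inequality the gain is at least $n\sum_j\pi_j\log(p_j'/p_j)$, and $p'$ maximizes this expression over $\C$. At $p+v/4$ the expression is at least $\frac14\dot\ell(v)-\frac1{16}\|v\|_1^2$, which gives (ii).

Let $\beta_j\ge0$ be the lower bound which $\C$ imposes on the $j$th mass. The maximizer is $p_j'=\max(\beta_j,\kappa\pi_j)$, with a normalizing constant $\kappa\in(0,1]$. If $p_j'>\kappa\pi_j$, then $p_j'=\beta_j\le p_j$. Hence $\kappa\pi_j\log(p_j'/p_j)\ge p_j'\log(p_j'/p_j)$ for all $j$, and (i) follows from Pinsker's inequality. \qed

\subsection{Hellinger distance and likelihood}

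From here on $G_0$ has a density bounded by a constant $B\ge1$. The constants $c,C>0$ may change from line to line. They depend only on $f_E$, $C_0$, $\varepsilon$, the bounds on the densities, and the interval $J_0$ introduced below. Probability statements are uniform over densities satisfying these bounds. For a power of two $t\le1$, let $\D_t$ be the partition of $(0,1]$ into the {\it blocks} $((j-1)t,jt]$.

Under $G$, the pair $(E,S)$ has density $G(y-e,y]$ with respect to $d\mu=e^{-1}f_E(e)\,de\,dy$. For a distribution $G$ on $(0,1]$ and an interval $I$, put
\[
D(I)=\bigl\{\sqrt{G(I)}-\sqrt{G_0(I)}\bigr\}^2,\qquad\Phi(e)=\int_{\mathbb R}D(y-e,y]\,dy .
\]
The squared Hellinger distance between the distributions of the observations is
\[
H^2(G)=\int_0^M\Phi(e)\,e^{-1}f_E(e)\,de .
\]
We shall often use that
\begin{equation}\label{uD}
\{G(I)-G_0(I)\}^2\le2\{G(I)+G_0(I)\}D(I).
\end{equation}

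\begin{lemma}\label{lem:hell}
Let $G$ be a distribution on $(0,1]$.

(i) $\Phi(s)\le CH^2(G)$ for $0<s\le1$, and $\int(G-G_0)^2dx\le CH^2(G)$.

(ii) $\sum_{J\in\D_t}G(J)^2\le C\{t+H^2(G)\}$.

(iii) Let $\psi(x)=\sin(2\pi x/s)$ on a union of blocks of $\D_s$, and $\psi=0$ elsewhere. Then $\{\int\psi\,d(G-G_0)\}^2\le CH^2(G)/s$.
\end{lemma}

\begin{proof}
(i) By the triangle inequality in $\mathbb R^2$, we have $D(I\cup I')\le D(I)+D(I')$ for adjacent disjoint intervals. So $\Phi(s)\le\Phi(e)+\Phi(s-e)$, and averaging over $e\in(0,s)$ gives
\[
\Phi(s)\le\frac2s\int_0^s\Phi(e)\,de\le CH^2(G).
\]
By (\ref{uD}) for the intervals $(x-1,x]$, we have $\int(G-G_0)^2dx\le4\Phi(1)$.

(ii) Let $e\ge2t$. If $I=(y-e,y]$ contains a block $J$ with $G(J)\ge4Be$, then $G(I)\ge4G_0(I)$, and so $D(I)\ge G(I)/4$. Therefore
\[
D(I)\ge\tfrac14\sum_{J\in\D_t}G(J)\,1\{J\subset I,\ G(J)\ge4Be\}.
\]
The set of $y$ with $J\subset I$ has length $e-t\ge e/2$. Integration gives
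\[
H^2(G)\ge\tfrac18\sum_JG(J)\,\P\{2t\le E\le G(J)/(4B)\}\ge c\sum_JG(J)\{G(J)/(4B)-2t\}.
\]

(iii) Let $u=G-G_0$ and $J\in\D_s$. Since $\psi$ vanishes at both ends of $J$,
\[
\int_J\psi\,du=-\frac1s\int_J\int_J\psi'(x)\{u(x)-u(y)\}\,dx\,dy .
\]
By the Cauchy--Schwarz inequality and (\ref{uD}), this is in absolute value at most
\[
\frac Cs\{G(J)+G_0(J)\}^{1/2}\Bigl\{\iint_{x<y,\ x,y\in J}D(x,y]\,dx\,dy\Bigr\}^{1/2}.
\]
The sum over $J$ is at most $Cs^{-1}\{\int_0^s\Phi(e)\,de\}^{1/2}$, and we apply (i).
\end{proof}

The next lemma is a likelihood ratio inequality of the kind studied by Wong and Shen (1995). The proof combines randomized rounding with the familiar device of averaging with $G_0$ (see van de Geer, 2000).

\begin{lemma}\label{lem:lr}
We have $\P\{G_0(I_1)\le x\}\le Cx$ for $x>0$. With probability tending to one, all distributions $G$ on $(0,1]$ satisfy
\[
\ell(G)-\ell(G_0)\le Cnw-cnH^2(G).
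\]
\end{lemma}

\begin{proof}
Let $x<1/4$. The variable $Z=G_0(W_1)$ is uniform and independent of $E_1$. If $2x<Z<1-2x$ and $G_0(I_1)\le x$, then $E_1\le G_0^{-1}(Z+2x)-G_0^{-1}(Z-2x)$. The integral of this difference over $Z\in(2x,1-2x)$ is at most $4x$. Hence $\P\{G_0(I_1)\le x\}\le4x(1+\sup f_E)$.

The variables $E_i$, $S_i$ and $S_i-E_i$ have bounded densities, so all cells are longer than $n^{-3}$ with probability $1-O(1/n)$. We can then move the mass of $G$ to the grid $n^{-3}\mathbb Z$, within cells and over a distance at most $n^{-3}$. This leaves $\ell(G)$ unchanged. It changes the density of the observations in $L_1(\mu)$ by at most $2\E\min(1,n^{-3}/E_1)=o(1/n)$, and hence changes $H(G)$ by $o(n^{-1/2})$. So it suffices to consider $G$ on this grid.

Let $\xi$ be uniform on $(0,1)$ and put $G_\xi(x)=w\lfloor G(x)/w+\xi\rfloor$. Then $\E_\xi G_\xi=G$, and $|G_\xi(I)-G(I)|\le w$ for all intervals $I$. Moreover, $G_\xi$ consists of $1/w$ atoms of mass $w$ on the grid. It thus belongs to a nonrandom set $\cal N$ with at most $n^{3/w}$ elements.

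Write $\bar F=(F+G_0)/2$ and $m_i=\max\{G_0(I_i),w\}$. The inequality between arithmetic and geometric means and Taylor's formula give
\[
\log\frac{G(I_i)}{m_i}\le2\log\frac{G(I_i)+m_i}{2m_i}
\le2\E_\xi\log\frac{G_\xi(I_i)+m_i}{2m_i}+\frac{w^2}{m_i^2}
\le2\E_\xi\log\frac{\bar G_\xi(I_i)}{G_0(I_i)}+\frac{w^2}{m_i^2}\,.
\]
Hence
\begin{equation}\label{round}
\ell(G)-\ell(G_0)\le2\E_\xi\{\ell(\bar G_\xi)-\ell(G_0)\}+\sum_iX_i,
\qquad X_i=\log\frac{m_i}{G_0(I_i)}+\frac{w^2}{m_i^2}\,.
\end{equation}
By the first assertion, $\E X_i$ and $\E X_i^2$ are at most $Cw$. So $\sum_iX_i\le Cnw$ with probability tending to one, by Chebyshev's inequality.

For fixed $F$ we have $\E\exp[\frac12\{\ell(\bar F)-\ell(G_0)\}]=\{1-\frac12H^2(\bar F)\}^n$. By Markov's inequality, with probability at least $1-1/n$,
\[
\ell(\bar F)-\ell(G_0)\le2\log(n|{\cal N}|)-nH^2(\bar F)\qquad\text{for all }F\in\cal N.
\]
Here $\log(n|{\cal N}|)\le Cnw$. By convexity, $\E_\xi H^2(\bar G_\xi)\ge H^2(\bar G)$. Also $H^2(\bar G)\ge H^2(G)/16$, since $|\sqrt x-\sqrt y|\le4|\sqrt{(x+y)/2}-\sqrt y|$. Substitution in (\ref{round}) completes the proof.
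\end{proof}

In particular, the safeguard leaves out at most $Cnw$ observations, with probability tending to one. On this event,
\begin{equation}\label{safe}
\ell(G)-\ell(F)\ge\ell'(G)-\ell'(F)-Cnw
\end{equation}
whenever $G$ has density at least $1/4$ and $F$ has density at most $B$. Indeed, each omitted term is at least $-\log(4B)$.

\begin{lemma}\label{lem:count}
With probability tending to one, the following statements hold for all powers of two $t\in[w,1]$.

(i) Each $J\in\D_t$ meets at most $Cnt^2$ intervals $I_i$ with $E_i\le2t$.

(ii) Let $J_0$ be a fixed block of length at most $1/2$, on which $g_0$ is bounded away from zero. For each $J\in\D_t$ with $J\subset J_0$, both of the sets
\[
{\cal A}_J=\{i:t<E_i\le2t,\ S_i\text{ is in the right half of }J\},\quad
{\cal B}_J=\{i:E_i\le2t,\ J\subset I_i\}
\]
have at least $cnt^2$ elements.

(iii) For each $J\in\D_w$,
\begin{align*}
&\sum_i|I_i|^{-1}1\{w/2<|I_i|\le t,\ I_i\cap J\ne\emptyset\}\le Cnt\log n,\\
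&\sum_i|I_i|^{-2}1\{|I_i|>t/2,\ L_i\text{ or }R_i\text{ is in }J\cap(0,1)\}\le Cn(w/t)\log n .
\end{align*}
\end{lemma}

\begin{proof}
We first bound the means. In (i), $S_i$ lies in a given interval of length $3t$, and its density given $E_i$ is at most $B$. In (ii), both events have $\mu$-measure at least $ct$, and $G_0(I_i)\ge ct$ on them.

For (iii), the pair $(L_i,R_i)$ has a bounded density on $\{0<x<y<1\}$. Such intervals contribute to the two means, per observation, at most
\[
C\int_{w/2}^t\frac{e+w}e\,de\le Ct\qquad\text{and}\qquad Cw\int_{t/2}^\infty\frac{de}{e^2}\le\frac{Cw}t\,.
\]
Intervals with exactly one endpoint in $\{0,1\}$ have a length $y$ with subdensity at most $Cy\log(M/y)$. They contribute at most $Ct\log n$ and $C(w/t)\log n$. The interval $(0,1]$ occurs only in the first sum, for $t=1$, and contributes at most $1$.

Each quantity in the lemma is a sum of independent nonnegative terms. In each case the bound on the mean, divided by the largest possible term, is at least $cnw^2\ge cC_0\log n$, with $c$ not depending on $C_0$. By the Chernoff inequalities, a sum exceeds twice the upper bound on its mean, or falls below half the lower bound, with probability at most $n^{-2}$ if $C_0$ is large. There are $O(n)$ such sums.
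\end{proof}

Note that the observations in ${\cal A}_J$ and ${\cal B}_J$ have $|I_i|>w/2$, so the safeguard does not remove them.

\subsection{Proof of Theorem \ref{th:lower}}

We show that the total gain available to the algorithm is small, and that a step needs a large gain to change an oscillation whose wavelength is far from all thresholds.

\medskip\noindent{\it The two densities.}
Let $g\ge g_*>0$ on an open interval, and let $J_0$ be a block of length at most $1/2$ with closure in this interval. Let $b\ge1$ be a large constant, chosen at the end. Constants depending on $b$ are denoted by $C_b$; the other constants do not depend on it. Write $T=T_n(\R_n)$.

For large $n$ there is a power of two $s$ with $(2b/g_*)^2w\le s\le|J_0|$, which is within a factor $C_b$ of a maximizer in (\ref{T}). We take $b\ge g_*$, so $s\ge w$. Then
\begin{equation}\label{far}
\max(\bar r/s,\,s/\bar r)\ge T/C_b\qquad\text{for all }r\in\R_n .
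\end{equation}
Put
\[
\psi(x)=\sin(2\pi x/s)1_{J_0}(x),\qquad a=b\sqrt{w/s}\le g_*/2,\qquad g_n=g+a\psi .
\]
Let $F$ be the starting distribution, so that $G^{(0)}$ has the cell masses of $F$. For both assignments of $g$ and $g_n$,
\begin{equation}\label{init}
\Bigl|\int\psi\,d(F-G_0)\Bigr|=a|J_0|/2 .
\end{equation}

\medskip\noindent{\it The total gain.}
Let $I=(y-e,y]$ and $l=|I\cap J_0|$. Then $|F(I)-G_0(I)|\le a\min(l,s)$ and $F(I)\ge cl$, so
\[
\{F(I)-G_0(I)\}^2/F(I)\le Ca^2\min(l,s^2/l).
\]
As $y$ increases, $l$ rises with slope one to $\min(e,|J_0|)\ge ce$, is constant on an interval of length at most $M$, and falls back to zero. Hence $e^{-1}\int\min(l,s^2/l)\,dy$ is at most $1$ for $e\le s$, and at most
\[
Cs^2e^{-2}+Cs^2e^{-1}\{1+\log(e/s)\}
\]
for $e>s$. Integration over $e$ gives
\[
\chi^2:=\int\frac{\{F(I)-G_0(I)\}^2}{F(I)}\,d\mu\le Ca^2s=Cb^2w .
\]
Since $\E\exp\{\ell(G_0)-\ell(F)\}=(1+\chi^2)^n$, we get $\ell(G_0)-\ell(F)\le C_bnw$ with probability tending to one.

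The rest of the argument is deterministic, on this event and the events of Section 5.2. Let $\gamma_k\ge0$ be the gain of the $k$th step. Lemma \ref{lem:lr} gives
\[
\gamma_1+\dots+\gamma_k=\ell(G^{(k)})-\ell(F)\le C_bnw-cnH^2(G^{(k)}).
\]
For safeguarded steps the sum of the gains obeys the same bound, by (\ref{safe}). Thus
\begin{equation}\label{budget}
\sum_k\gamma_k\le C_bnw,\qquad H^2(G^{(k)})\le C_bw\quad\text{for all }k .
\end{equation}
An interval $I_i$ with $E_i\le2t$ meets at most three blocks of $\D_t$. By Lemmas \ref{lem:count}(i) and \ref{lem:hell}(ii), every iterate $G$ therefore satisfies, for all powers of two $t\in[w,1]$,
\begin{equation}\label{squares}
\sum_{i:\,E_i\le2t}G(I_i)^2\le Cnt^2\sum_{J\in\D_t}G(J)^2\le C_bnt^3 .
\end{equation}

\medskip\noindent{\it The effect of one step.}
For $J\in\D_w$ with $J\subset J_0$, let $c_J$ be the increment of $\psi$ over $J$, so that $|c_J|\le2\pi w/s$. Define
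\[
\psi_n(x)=\sum_J\frac{c_J}{|{\cal A}_J|}\sum_{i\in{\cal A}_J}1\{S_i<x\}.
\]
This function is constant on cells and vanishes outside $J_0$. On each block $J\in\D_w$ it lies between the values of $\psi$ at the ends of $J$. So $|\psi_n|\le1$ and $|\psi_n-\psi|\le2\pi w/s$. If a step changes $G$ by $v$, then
\begin{equation}\label{parts}
\int\psi_n\,dv=-\sum_J\frac{c_J}{|{\cal A}_J|}\sum_{i\in{\cal A}_J}v(S_i).
\end{equation}
We claim that a step with threshold $r$ and gain $\gamma$ satisfies
\begin{equation}\label{move}
\Bigl|\int\psi_n\,dv\Bigr|\le C_b\min\Bigl(1,\frac{\bar r}s\Bigr)\sqrt{\frac\gamma{n\bar r}}\,.
\end{equation}
For $r=1$ this follows from Lemma \ref{lem:step}(i). Let $r<1$, so that $\|v\|_r^2\le\gamma/\varepsilon$, and let $t\in[w,|J_0|]$ be a power of two.

If $t\ge r$, the observations in the disjoint sets ${\cal A}_J$, $J\in\D_t$, belong to the second sum in (\ref{norm}), and have $R_i=S_i$. The Cauchy--Schwarz inequality, Lemma \ref{lem:count}(ii) and (\ref{squares}) give
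\begin{equation}\label{values}
\sum_{J\in\D_t,\,J\subset J_0}\frac1{|{\cal A}_J|}\sum_{i\in{\cal A}_J}|v(S_i)|
\le\frac{C_b\sqrt{nt^3}}{nt^2}\,\|v\|_r\le C_b\sqrt{\frac\gamma{nt}}\,.
\end{equation}
If $2t\le r$, the observations in ${\cal B}=\bigcup_J{\cal B}_J$ belong to the first sum in (\ref{norm}), and their intervals cover each point of $J_0$ at least $cnt^2$ times. Using (\ref{cs}), we get in the same way
\begin{equation}\label{variation}
|v|(J_0)\le\frac C{nt^2}\sum_{i\in\cal B}|v|(I_i)\le C_b\sqrt{\frac\gamma{nt}}\,.
\end{equation}
There are now three cases.
\begin{itemize}
\item If $r\le w$, then (\ref{move}) follows from (\ref{parts}) and (\ref{values}) with $t=w$.
\item If $r\ge2w$ and $r\ge s$, it follows from (\ref{variation}) with $t=\min(r/2,|J_0|)\ge cr$.
\item If $2w\le r<s$, we use (\ref{values}) with $t=r$ and (\ref{variation}) with $t=r/2$. The supremum of $|v(x)|$ on a block is at most an average of its values there plus the total variation on the block. So
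\[
\sum_{J\in\D_r,\,J\subset J_0}\ \sup_{x\in J}|v(x)|\le C_b\sqrt{\gamma/(nr)}.
\]
The coefficients in (\ref{parts}) which belong to one block of $\D_r$ have absolute sum at most $2\pi r/s$, and (\ref{move}) follows.
\end{itemize}

\medskip\noindent{\it Conclusion.}
By (\ref{far}), the right side of (\ref{move}) is at most $C_b\sqrt{\gamma/(nsT)}$. We sum over $k$ steps, using the Cauchy--Schwarz inequality and (\ref{budget}). Since $\int\psi_n\,dG^{(0)}=\int\psi_n\,dF$ and $w/s\le a/b$,
\[
\Bigl|\int\psi\,d(G^{(k)}-F)\Bigr|\le\frac{4\pi w}s+C_b\sqrt{\frac{kw}{sT}}
\le a\Bigl\{\frac{4\pi}b+C_b\sqrt{\frac kT}\Bigr\}.
\]
Let $b\ge32\pi/|J_0|$ and $k\le c_bT$, where $c_b>0$ is small enough. Then (\ref{init}) gives
\begin{equation}\label{left}
\Bigl|\int\psi\,d(G^{(k)}-G_0)\Bigr|\ge a|J_0|/4 .
\end{equation}
By Lemma \ref{lem:hell}(iii), $H^2(G^{(k)})\ge ca^2s=cb^2w$. By Lemma \ref{lem:lr},
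\[
\ell(G^{(k)})-\ell(G_0)\le(C-cb^2)nw,
\]
where $c$ and $C$ do not depend on $b$. For large $b$ this is at most $-\tau\sqrt{n\log n}$. \qed

\medskip
The only property of the steps used above is Lemma \ref{lem:step}(i). So the theorem also holds if one first makes the preliminary reduction of Groeneboom (2021), by moving the starting mass to the left of $\min_iR_i$ and to the right of $\max_iL_i$ into the cells ending and starting at these points. This does not lower the likelihood and, with probability tending to one, does not affect $J_0$.

\begin{proof}[Proof of Corollary \ref{cor}]
Use the construction above with $g=g_0$, start $g_n$, $\R_n=\{0\}$ and $s=|J_0|$, where the closure of $J_0$ lies in the interval on which $g_0$ is smooth and positive. Then $\psi$ is a fixed Lipschitz function and $a\asymp\sqrt w\asymp((\log n)/n)^{1/4}$. With $u=G^{(k)}-G_0$, the kernel estimate $\tilde g$ satisfies
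\[
\int\psi\,(\tilde g-g_0)\,dx=\int\psi\,du-\int(K_h*\psi'-\psi')\,u\,dx+\int\psi\,(K_h*g_0-g_0)\,dx .
\]
The first term is bounded below in absolute value by (\ref{left}). The second is $o(\sqrt w)$, since $K_h*\psi'\to\psi'$ in $L_2$ and $\int u^2dx\le C_bw$ by Lemma \ref{lem:hell}(i) and (\ref{budget}). The third is $O(h^2)=o(\sqrt w)$. As $|\psi|\le1$, the result follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}

We decompose $G_0-G$ into one admissible direction for each threshold. This is the scheme of subspace correction methods (Xu, 1992; Tai, 2003). Here the pieces must preserve the lower bound on the density, and must be controlled by the Hellinger distance without any upper bound on the density of the iterate.

We work on the events of Section 5.2. Let $G\in\C$ be the current iterate, and suppose that
\[
\eta:=n^{-1}\{\ell'(G_0)-\ell'(G)\}\ge w .
\]
By (\ref{safe}) and Lemma \ref{lem:lr}, $H^2(G)\le C\eta$. So Lemma \ref{lem:hell}(i) gives
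\begin{equation}\label{Phi}
\Phi(e)\le C\eta\quad(0<e\le1),\qquad\int(G-G_0)^2dx\le C\eta .
\end{equation}
The directions below need not be uniform on cells. This is harmless: spreading their mass uniformly over the cells leaves $Q_r$ unchanged and preserves the lower bound on the density.

\medskip\noindent{\it A bound for the norm.}
For a signed measure $v$ with a density and total mass zero, put
\[
X(v)=\int\Bigl(\frac{dv}{dG}\Bigr)^2dG,\qquad Y(v)=\sum_{J\in\D_w}\sup_{x\in J}v(x)^2 .
\]
We show that, for every threshold $r$,
\begin{equation}\label{normbound}
\|v\|_r^2\le Cn\log n\,\Bigl\{\bar rX(v)+\frac w{\bar r}\,Y(v)\Bigr\}.
\end{equation}
Only observations with $|I_i|>w/2$ occur, and $G(I_i)\ge|I_i|/4$. A term of the first sum in (\ref{norm}) has $|I_i|\le\bar r$, and by the Cauchy--Schwarz inequality it is at most
\[
4|I_i|^{-1}\int_{I_i}(dv/dG)^2\,dG .
\]
If a term of the second sum has $|I_i|\le\bar r/2$, then $\bar r=r<E_i$, so $L_i=0$ or $R_i=1$. The term then equals $v(I_i)^2/G(I_i)^2$ and obeys the same bound. Each remaining term has $|I_i|>\bar r/2$ and is at most $16|I_i|^{-2}\{v(L_i)^2+v(R_i)^2\}$. Now (\ref{normbound}) follows from Lemma \ref{lem:count}(iii) with $t=\bar r$.

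\medskip\noindent{\it The decomposition.}
Let $r_1>\dots>r_q$ be the thresholds and $T=T_n(\R)$. Put $s_0=1$ and $s_q=w$. For $0<l<q$, let $s_l$ be the largest power of two not exceeding $(\bar r_l\bar r_{l+1})^{1/2}$. Taking $s=1$, $s=w$ and $s=(\bar r_l\bar r_{l+1})^{1/2}$ in (\ref{T}), we see that
\begin{equation}\label{scales}
s_0\ge s_1\ge\dots\ge s_q,\qquad\bar r_l/s_l\le2T,\qquad s_{l-1}/\bar r_l\le2T\qquad(1\le l\le q).
\end{equation}
Let $\xi$ be uniform on $(0,1)$. For $0<l<q$, let ${\cal P}_l$ be the partition of $(0,1]$ by the points $\xi+s_l\mathbb Z$. These partitions are nested.

With $U$ the uniform distribution, put
\[
\nu=G-U/4,\qquad\nu^*=G_0-U/4,\qquad u=\nu^*-\nu=G_0-G .
\]
Then $\nu\ge0$ and $U/4\le G_0/2\le\nu^*\le2U$. Call an interval $J$ {\it poor} if $\nu(J)<\nu^*(J)/2$, and let $P_l$ be the union of the poor intervals of ${\cal P}_1,\dots,{\cal P}_l$. Define $\nu_0=\nu$, $\nu_q=\nu^*$ and, for $0<l<q$,
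\[
\nu_l=\begin{cases}
\nu^*&\text{on }P_l,\\
\rho_J\,\nu,\ \text{ where }\rho_J=\nu^*(J)/\nu(J)\le2,&\text{on the other intervals }J\in{\cal P}_l .
\end{cases}
\]
The measures $u_l=\nu_l-\nu_{l-1}$ have total mass zero and sum to $u$. On $P_{l-1}$ (with $P_0=\emptyset$) we have $u_l=0$, and elsewhere $u_l\ge-\nu_{l-1}\ge-2\nu$. Hence $G+tu_l$ is a distribution with density at least $1/4$, for $0\le t\le1/2$.

We next show that
\begin{equation}\label{XY}
\E_\xi X(\nu_l-\nu)\le C\eta/s_l,\qquad\E_\xi Y(\nu_l-\nu^*)\le C\eta s_l/w\qquad(0\le l\le q).
\end{equation}
If $J$ is not poor, then $G_0(J)\le4\nu(J)$ and $G(J)\le3\nu(J)$. So by (\ref{uD}),
\begin{equation}\label{rich}
u(I)^2\le14\,\nu(J)D(I)\qquad\text{for all intervals }I\subset J.
\end{equation}

Consider the first inequality in (\ref{XY}). It is trivial for $l=0$, and holds for $l=q$ because $|du/dG|\le7$ and $\eta\ge w$. Let $0<l<q$. An interval $J\in{\cal P}_l$ outside $P_l$ contributes to $X(\nu_l-\nu)$ at most
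\[
(\rho_J-1)^2\nu(J)=u(J)^2/\nu(J)\le14D(J).
\]
The set $P_l$ is a disjoint union of poor intervals $J'$ from ${\cal P}_1,\dots,{\cal P}_l$. Each of these has $G(J')\le\frac34G_0(J')$, and so contributes at most
\[
49\,G(J')\le CD(J')\le C\sum_{J\in{\cal P}_l,\,J\subset J'}D(J).
\]
Thus $X(\nu_l-\nu)\le C\sum_{J\in{\cal P}_l}D(J)$. The last sum has expectation $\Phi(s_l)/s_l$, and we apply (\ref{Phi}).

For the second inequality, let $\phi_l(x)=(\nu_l-\nu^*)(0,x]$. We first check that
\begin{equation}\label{L2}
\E_\xi\int\phi_l^2\,dx\le C\eta s_l .
\end{equation}
For $l=0$ this is in (\ref{Phi}), and $\phi_q=0$. For $0<l<q$, the function $\phi_l$ vanishes on $P_l$ and at the partition points. Let $x$ lie in an interval $J\in{\cal P}_l$ outside $P_l$, and let $z$ be the last point of $\xi+s_l\mathbb Z$ before $x$. Then
\[
\phi_l(x)=-\rho_J\,u(z,x]+(\rho_J-1)\,\nu^*(z,x],
\]
so $|\phi_l(x)|\le\rho_J\{|u(z,x]|+|u(J)|\}$. Since $\rho_J^2\nu(J)=\rho_J\nu^*(J)\le4s_l$, we get from (\ref{rich}) that
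\[
\phi_l(x)^2\le Cs_l\{D(z,x]+D(J)\}.
\]
For fixed $x$, the distance $x-z$ is uniform on $(0,s_l)$. Hence
\[
\E_\xi\int\phi_l^2\,dx\le C\int_0^{s_l}\Phi(e)\,de+Cs_l\Phi(s_l),
\]
and (\ref{L2}) follows from (\ref{Phi}).

Extend $\phi_l$ by zero outside $[0,1]$. The function $\phi_l(x)+2x$ is nondecreasing. Comparing with values to the right of $x$ if $\phi_l(x)>0$, and to the left otherwise, we find
\[
\phi_l(x)^2\le8w^2+\frac2w\int_{x-w}^{x+w}\phi_l(y)^2\,dy .
\]
So $Y(\nu_l-\nu^*)\le8w+6w^{-1}\int\phi_l^2\,dx$. As $\eta\ge w$ and $s_l\ge w$, this proves (\ref{XY}).

\medskip\noindent{\it The gain of one iteration.}
We can write $u_l$ both as $(\nu_l-\nu)-(\nu_{l-1}-\nu)$ and as $(\nu_l-\nu^*)-(\nu_{l-1}-\nu^*)$. So (\ref{XY}) gives
\[
\E_\xi X(u_l)\le C\eta/s_l,\qquad\E_\xi Y(u_l)\le C\eta s_{l-1}/w .
\]
By (\ref{normbound}) and (\ref{scales}), there is a value of $\xi$ for which
\[
\sum_{l=1}^q\|u_l\|_{r_l}^2\le\Lambda n\eta,\qquad\text{where }\Lambda=CqT\log n\ge2 .
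\]
By concavity, $\sum_l\dot\ell'(u_l)=\dot\ell'(u)\ge n\eta$. Hence the admissible directions $u_l/\Lambda$ satisfy
\[
\sum_{l=1}^qQ_{r_l}(u_l/\Lambda)\ge\frac{n\eta}{\Lambda}-\frac{n\eta}{2\Lambda}=\frac{n\eta}{2\Lambda}\,.
\]
By Lemma \ref{lem:step}(ii), one of the $q$ trial steps gains at least $n\eta/(8q\Lambda)$.

So, as long as $\eta\ge w$, each iteration multiplies $\eta$ by at most $1-1/(8q\Lambda)$. At the uniform start $\eta\le\log2$, and $\eta$ never increases. After $Cq^2T(\log n)^2$ iterations we therefore have $\eta<w$. By (\ref{safe}) and Lemma \ref{lem:lr},
\[
\ell(G^{(k)})\ge\ell(G_0)-Cnw\ge\ell(\hat G_n)-C'nw
\]
for all these $k$. \qed

\end{document}
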